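\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ker}{Ker}

\title{Asymptotics of the Directional Components Test\\ via an Exact Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel two-sample test of Cui, Li and Song restricts the Maximum Mean Discrepancy (MMD) to $d$ leading empirical eigen-directions. Their main theorem identifies its null limit as a weighted sum of centered chi-squared variables. The original proof aligns the empirical eigenfunctions with a population basis, applies a central limit theorem in Hilbert space, and then analyzes the deleted diagonal terms separately. We give a short, self-contained proof that needs none of these steps. The statistic, diagonal correction included, is exactly the inner product of the empirical spectral projection with an operator that is bounded in probability. One application of the Cauchy--Schwarz inequality therefore reduces the theorem to sample means and variances in $\mathbb{R}^d$. Repeated eigenvalues are allowed, and no assumption is added. The same argument gives bootstrap consistency and the limits under fixed and local alternatives.
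\end{abstract}

\section{Introduction}
\label{sec:intro}

We present an elementary proof of the null limit theorem for the truncated MMD statistic of \citet{cls}, henceforth CLS. The proof rests on the observation that the statistic is linear in the projection onto the leading empirical eigenspace. This projection can be exchanged for its population counterpart once, before any limit is taken. What remains is a finite-dimensional problem with i.i.d.\ observations.

Let $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_m\sim Q$ be two samples, and consider the hypothesis $H_0:P=Q$. We write $N=n+m$ and suppose that $\hat p=n/N\to p\in(0,1)$. Kernel tests \citep{gretton} compare the mean embeddings $\mu_P$ and $\mu_Q$ in a reproducing kernel Hilbert space (RKHS). CLS keep only the coordinates of the estimated difference along $d$ leading eigenfunctions, called directional components, and delete the diagonal terms of the resulting quadratic form. Their main result (Theorem~4, which builds on their Theorem~3) is that this statistic satisfies
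\[
\tilde D_N^d\xrightarrow{d}\sum_{i=1}^d\frac{\sigma_i}{p(1-p)}(\chi^2_{1,i}-1)
\qquad\text{under }H_0,
\]
where the $\sigma_i$ are the eigenvalues of the covariance matrix of the $d$ leading population eigenfunctions.

The difficulty is that the directions are estimated from the data being tested, and they need not converge individually when eigenvalues repeat. CLS first construct a rotation that aligns the two bases and derive the limit of the biased statistic. They then pass to a doubly centered Gram matrix, approximate the diagonal correction by two block traces, and prove that these traces converge.

We use instead the exact formula $\tilde D_N^d=\langle\hat\Pi,\Delta\otimes\Delta-V\rangle_{\HS}$. Here $\hat\Pi$ is the empirical spectral projection, $\Delta$ is the scaled difference of the empirical embeddings, and $V$ is the usual unbiased estimator of the covariance of $\Delta$. Neither $\Delta$ nor $V$ involves an eigenfunction, and crude bounds on their sizes suffice for the exchange of projections. The only limit theorems we use under the null are the central limit theorem in $\mathbb{R}^d$ and the scalar law of large numbers.

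The ingredients have close precedents. Estimating a principal subspace as a whole, with a gap only at the truncation point, appears in \citet{zb} and \citet{reimherr}. The nearest argument to ours is that of \citet[Theorem~4.3]{torg}, who exchanges truncated operators in a change-point statistic that has no diagonal correction. Our projection bound is of the type of \citet{dk}, and its proof follows \citet{vl} and \citet{rw}. The algebra behind the exact formula is the familiar link between the mean tests of \citet{bs} and \citet{cq}. Our contribution is to combine these ideas so that a single exchange handles the entire statistic. Truncated kernel statistics are also studied by \citet{ozier} and \citet{lacroix}, whose statistics are studentized and whose leading eigenvalues are assumed simple.

Section~\ref{sec:prelim} introduces the operators and the projection bound. Section~\ref{sec:null} states the exact formula and the main theorem. Section~\ref{sec:power} treats alternatives, and Section~\ref{sec:conclusion} concludes. The main theorem and its two lemmas are proved in Appendix~\ref{app:main}, and the further consequences in Appendix~\ref{app:other}.

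\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal Z$ be a separable metric space, and let $k$ be a positive semi-definite kernel on $\mathcal Z$ with RKHS $\cH$. We number the assumptions as CLS do, although A2 will not be used.

\textbf{A1. Sampling.} All $N$ observations are independent, with $x_\alpha\sim P$ and $y_\beta\sim Q$.

\textbf{A2. Characteristic Kernel.} Distinct distributions have distinct mean embeddings.

\textbf{A3. Bounded Continuous Kernel.} The kernel is continuous, and $k(z,z)\le\bar k<\infty$ for all $z$.

Under A3, $\cH$ is separable and the map $\Phi(z)=k(z,\cdot)$ is continuous, with $\|\Phi(z)\|^2\le\bar k$. We write $(f\otimes g)h=\langle g,h\rangle f$ and $\langle A,A'\rangle_{\HS}=\Tr(A^*A')$. Recall that $\|f\otimes f\|_{\HS}=\|f\|^2$, and that $\|A\|_{\HS}\le\Tr A$ for positive $A$. If $\bar\zeta$ is the average of $r$ independent elements of a Hilbert space, each of norm at most $C$, then expanding the square gives
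\begin{equation}
\label{eq:var}
\E\|\bar\zeta-\E\bar\zeta\|^2\le C^2/r.
\end{equation}

\subsection{Population and Empirical Operators}

Let $z_1,\dots,z_N$ be the pooled sample, with the $x_\alpha$ listed first. Put $\rho=pP+(1-p)Q$ and
\[
T=\int\Phi(z)\otimes\Phi(z)\,d\rho(z),\qquad
T_N=\frac1N\sum_{\alpha=1}^N\Phi(z_\alpha)\otimes\Phi(z_\alpha).
\]
Both operators are positive with trace at most $\bar k$, so each has an orthonormal eigenbasis. List their positive eigenvalues with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, padding finite lists with zeros. If $J:\cH\to L^2(\rho)$ is the inclusion, then $T=J^*J$ and the kernel integral operator is $JJ^*$, so these two have the same positive eigenvalues. The truncation level $d$ is fixed.

\textbf{A4. Spectral Gap.} $\gamma:=\lambda_d-\lambda_{d+1}>0$.

Let $e_1,\dots,e_d$ be orthonormal eigenfunctions of $T$ for $\lambda_1,\dots,\lambda_d$. For their empirical versions, define $Rf=N^{-1/2}(f(z_\alpha))_{\alpha\le N}$. Then $T_N=R^*R$, while $K=RR^*$ is the Gram matrix with entries $k(z_\alpha,z_\beta)/N$. Let $u_1,\dots,u_d$ be leading orthonormal eigenvectors of $K$, with ties broken by any measurable rule. The functions $\hat e_i=\hat\lambda_i^{-1/2}R^*u_i$ are leading orthonormal eigenfunctions of $T_N$, and $R\hat e_i=\hat\lambda_i^{1/2}u_i$. If some $\hat\lambda_i$ vanish, we take the corresponding $\hat e_i$ orthonormal in $\Ker R$; this is possible because A4 forces $\dim\cH\ge d$. In either case, the truncated Gram matrix $K^{(d)}=N\sum_{i\le d}\hat\lambda_iu_iu_i^\top$ has entries
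\begin{equation}
\label{eq:gram}
K^{(d)}_{\alpha\beta}=\sum_{i=1}^d\hat e_i(z_\alpha)\hat e_i(z_\beta).
\end{equation}

\subsection{A Bound on Spectral Projections}

Let $\Pi=\sum_{i\le d}e_i\otimes e_i$ and $\hat\Pi=\sum_{i\le d}\hat e_i\otimes\hat e_i$. The following deterministic inequality is all the perturbation theory we need.

\begin{lemma}
\label{lm:proj}
Under A3 and A4, $\|\hat\Pi-\Pi\|_{\HS}\le(2/\gamma)\|T_N-T\|_{\HS}$ for every sample.
\end{lemma}

\begin{remark}
The bound requires neither an empirical eigengap nor a minimum sample size. It is known: see \citet[Lemma~4.2 and Corollary~4.1]{vl} for matrices and \citet[Lemma~2.6 of the arXiv version]{rw} for the underlying identity in Hilbert space. We include the short proof.
\end{remark}

\section{Test Statistic and Null Distribution}
\label{sec:null}

\subsection{An Exact Expression for the Test Statistic}

Let $\hat\mu_P=n^{-1}\sum_\alpha\Phi(x_\alpha)$ and $\hat\mu_Q=m^{-1}\sum_\beta\Phi(y_\beta)$, with $n,m\ge2$. The biased statistic of CLS is $D_N^d=N\sum_{i\le d}\langle\hat\mu_P-\hat\mu_Q,\hat e_i\rangle^2$, and their test statistic is
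\[
\tilde D_N^d=\frac{N}{n(n-1)}\sum_{\substack{\alpha,\beta\le n\\ \alpha\ne\beta}}K^{(d)}_{\alpha\beta}
+\frac{N}{m(m-1)}\sum_{\substack{\alpha,\beta>n\\ \alpha\ne\beta}}K^{(d)}_{\alpha\beta}
-\frac{2N}{nm}\sum_{\alpha\le n<\beta}K^{(d)}_{\alpha\beta}.
\]
Let $S_X=(n-1)^{-1}\sum_\alpha(\Phi(x_\alpha)-\hat\mu_P)\otimes(\Phi(x_\alpha)-\hat\mu_P)$, and define $S_Y$ likewise. Thus $\langle f,S_Xf\rangle$ is the sample variance of $f(x_1),\dots,f(x_n)$. Set
\[
\Delta=\sqrt N(\hat\mu_P-\hat\mu_Q),\qquad
V=\frac NnS_X+\frac NmS_Y,\qquad
c_N=\frac Nn+\frac Nm=\frac1{\hat p(1-\hat p)}.
\]

\begin{lemma}
\label{lm:exact}
For every sample,
\[
D_N^d=\langle\hat\Pi,\Delta\otimes\Delta\rangle_{\HS},\qquad
\tilde D_N^d=\langle\hat\Pi,\Delta\otimes\Delta-V\rangle_{\HS}.
\]
\end{lemma}

\begin{remark}
CLS center both samples at the pooled mean and use an approximate relation between the two statistics. Centering each sample at its own mean leaves no remainder.
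\end{remark}

\subsection{Asymptotic Distribution under the Null}

Write $e=(e_1,\dots,e_d)^\top$. Let $\Sigma_d$ be the covariance matrix of $e(Z)$ for $Z\sim\rho$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$. Put $\Gamma_d=\Sigma_d/(p(1-p))$ and let $G\sim\mathcal N(0,\Gamma_d)$. The next theorem contains Theorems~3 and~4 of CLS.

\begin{theorem}
\label{th:null}
Suppose that A1, A3, A4 and $H_0$ hold.
\begin{enumerate}
\item With independent chi-squared variables $\chi^2_{1,i}$ of one degree of freedom,
\[
D_N^d\xrightarrow{d}\sum_{i=1}^d\frac{\sigma_i}{p(1-p)}\chi^2_{1,i},\qquad
\tilde D_N^d\xrightarrow{d}\sum_{i=1}^d\frac{\sigma_i}{p(1-p)}(\chi^2_{1,i}-1).
\]
\item There are random orthogonal matrices $O_N$ for which the functions $\tilde e_i=\sum_j(O_N)_{ji}\hat e_j$ satisfy $\|\tilde e_i-e_i\|\xrightarrow{p}0$ and $(\langle\Delta,\tilde e_i\rangle)_{i\le d}\xrightarrow{d}G$.
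\end{enumerate}
\end{theorem}

Part~2 plays no role in the proof of part~1. We include it because it belongs to the statement in CLS, and because it yields the consistency of their parametric bootstrap.

\begin{corollary}
\label{co:boot}
Suppose that A1, A3 and A4 hold, with $P$ and $Q$ fixed. Let $\hat\Sigma_d$ be the sample covariance matrix of the $N$ vectors $(\hat e_i(z_\alpha))_{i\le d}$. Then $O_N^\top\hat\Sigma_dO_N\xrightarrow{p}\Sigma_d$ for suitable random orthogonal $O_N$. If $\sigma_1>0$ and $W\sim\mathcal N(0,c_N\hat\Sigma_d)$ given the data, then
\[
\sup_t\bigl|\mathbb P(\|W\|^2\le t\mid z_1,\dots,z_N)-\mathbb P(\|G\|^2\le t)\bigr|\xrightarrow{p}0.
\]
\end{corollary}

\begin{remark}
The condition $\sigma_1>0$ says that the limit law is continuous, which CLS also use in proving their bootstrap lemma. Theorem~\ref{th:null} does not need it.
\end{remark}

\section{Power Analysis}
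\label{sec:power}

Lemmas~\ref{lm:proj} and~\ref{lm:exact} hold for every sample, so they also apply under alternatives. We begin with fixed $P$ and $Q$, and put $g=\mu_P-\mu_Q$. By A4, for each $i\le d$ there is a unique $h_i\in\Ker\Pi$ with $(\lambda_iI-T)h_i=(I-\Pi)g$. Define the bounded function $b(z)=\sum_{i\le d}\langle g,e_i\rangle e_i(z)h_i(z)$.

\begin{theorem}
\label{th:fixed}
Suppose that A1, A3 and A4 hold and that $\hat p-p=o(N^{-1/2})$. Then
\[
\sqrt N\Bigl(\frac{\tilde D_N^d}{N}-\|\Pi g\|^2\Bigr)\xrightarrow{d}
\mathcal N\Bigl(0,\frac{\Var_P(\xi_P)}{p}+\frac{\Var_Q(\xi_Q)}{1-p}\Bigr),
\]
where $\xi_P=2\Pi g+2pb$ and $\xi_Q=-2\Pi g+2(1-p)b$.
\end{theorem}

\begin{remark}
This is Theorem~5 of CLS with two amendments. First, we state a rate for $\hat p$; their proof uses $\hat p-p=O(N^{-1})$. Second, their printed influence functions have $-b$ in place of $b$. A two-dimensional check agrees with our sign: adding $\varepsilon$ to the off-diagonal entries of $\operatorname{diag}(\lambda_1,\lambda_2)$ moves the leading eigenvector to $(1,\varepsilon/(\lambda_1-\lambda_2))^\top+O(\varepsilon^2)$. Neither amendment affects the null theory.
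\end{remark}

For local alternatives we recover Theorem~6 of CLS.

\begin{theorem}
\label{th:local}
Fix $Q$, and let $P=P_N$ have density $1+a/\sqrt N$ with respect to $Q$, where $a$ is bounded and measurable and $\int a\,dQ=0$. Define $T$, $e$ and $\Gamma_d$ from $\rho=Q$, and put $\theta=\int e\,a\,dQ$. Under A1, A3 and A4,
\[
\tilde D_N^d\xrightarrow{d}\|G+\theta\|^2-\Tr\Gamma_d.
\]
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

We have derived the null limit of the directional components test from one identity and one elementary inequality. Because the statistic is linear in the empirical spectral projection, estimating the directions changes it by only $O_p(N^{-1/2})$ under the null, and its limit can be read off in $\mathbb{R}^d$. The same two facts give the bootstrap and power results. As in CLS, the truncation level is fixed and a spectral gap is required at that level.

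\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{bs}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6, 311--329.

\bibitem[Chen and Qin(2010)]{cq}
Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38, 808--835.

\bibitem[Cui et~al.(2025)]{cls}
Cui, R., Li, Y. and Song, X. (2025). Kernel two-sample testing via directional components analysis. arXiv:2508.08564.

\bibitem[Davis and Kahan(1970)]{dk}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7, 1--46.

\bibitem[Gretton et~al.(2012)]{gretton}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.

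\bibitem[Lacroix et~al.(2026)]{lacroix}
Lacroix, P., Michel, B., Picard, F. and Rivoirard, V. (2026). Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153.

\bibitem[Ozier-Lafontaine et~al.(2024)]{ozier}
Ozier-Lafontaine, A., Arsenteva, P., Picard, F. and Michel, B. (2024). Extending kernel testing to general designs. arXiv:2405.13799.

\bibitem[Reimherr(2015)]{reimherr}
Reimherr, M. (2015). Functional regression with repeated eigenvalues. \emph{Statistics \& Probability Letters} 107, 62--70.

\bibitem[Rei{\ss} and Wahl(2020)]{rw}
Rei{\ss}, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Annals of Statistics} 48, 1098--1123. arXiv:1609.03779.

\bibitem[Rosasco et~al.(2010)]{rosasco}
Rosasco, L., Belkin, M. and De~Vito, E. (2010). On learning with integral operators. \emph{Journal of Machine Learning Research} 11, 905--934.

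\bibitem[Torgovitski(2015)]{torg}
Torgovitski, L. (2015). Detecting changes in Hilbert space data based on ``repeated'' and change-aligned principal components. arXiv:1509.07409.

\bibitem[Vu and Lei(2013)]{vl}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics} 41, 2905--2947.

\bibitem[Zwald and Blanchard(2005)]{zb}
Zwald, L. and Blanchard, G. (2005). On the convergence of eigenspaces in kernel principal component analysis. \emph{Advances in Neural Information Processing Systems} 18, 1649--1656.

\end{thebibliography}

\newpage
\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Main Proofs}
\label{app:main}

For a function $f$ on $\mathcal Z$, let $\bar f_X$ and $\bar f_Y$ denote its averages over the two samples.

\subsection{Proof of Lemma~\ref{lm:proj}}

The operator $B=\hat\Pi-\Pi$ has finite rank and trace zero. It acts as $-(I-\hat\Pi)$ on the range of $\Pi$ and as $\hat\Pi$ on the kernel of $\Pi$. Hence
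\begin{equation}
\label{eq:sign}
\langle f,Bf\rangle=-\|Bf\|^2\quad\text{if }\Pi f=f,\qquad
\langle f,Bf\rangle=\|Bf\|^2\quad\text{if }\Pi f=0.
\end{equation}
Extend $e_1,\dots,e_d$ to an orthonormal basis $(e_i)$ of $\cH$ with $Te_i=t_ie_i$, and let $\tau=(\lambda_d+\lambda_{d+1})/2$. Then $t_i\ge\tau+\gamma/2$ for $i\le d$, and $t_i\le\tau-\gamma/2$ for $i>d$. Using $\Tr B=0$ and then \eqref{eq:sign},
\[
-\langle T,B\rangle_{\HS}=\sum_i(\tau-t_i)\langle e_i,Be_i\rangle
=\sum_i|\tau-t_i|\,\|Be_i\|^2\ge\frac\gamma2\|B\|_{\HS}^2.
\]
The same computation with $(T,\Pi)$ and $(T_N,\hat\Pi)$ interchanged gives $\langle T_N,B\rangle_{\HS}\ge0$, since $\hat\lambda_d-\hat\lambda_{d+1}\ge0$. Adding the two inequalities yields $\frac\gamma2\|B\|_{\HS}^2\le\langle T_N-T,B\rangle_{\HS}\le\|T_N-T\|_{\HS}\|B\|_{\HS}$. \qed

\subsection{Proof of Lemma~\ref{lm:exact}}

For $f\in\cH$ we have $\sum_\alpha f(x_\alpha)^2=n\bar f_X^2+(n-1)\langle f,S_Xf\rangle$. Subtracting this from $(\sum_\alpha f(x_\alpha))^2=n^2\bar f_X^2$ gives
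\[
\frac1{n(n-1)}\sum_{\alpha\ne\beta}f(x_\alpha)f(x_\beta)=\bar f_X^2-\frac1n\langle f,S_Xf\rangle,
\]
and likewise for the second sample. By \eqref{eq:gram}, $\tilde D_N^d$ is therefore the sum, over $f=\hat e_1,\dots,\hat e_d$, of
\[
N(\bar f_X-\bar f_Y)^2-\langle f,Vf\rangle=\langle f\otimes f,\Delta\otimes\Delta-V\rangle_{\HS}.
\]
By definition, $D_N^d$ is the same sum without $V$. \qed

\subsection{Proof of Theorem~\ref{th:null}}

\textbf{Proof of (1).} Under $H_0$, $\E T_N=T$ and $\E\Delta=0$. By \eqref{eq:var} and the bounds $\Tr S_X,\Tr S_Y\le2\bar k$,
\[
\E\|T_N-T\|_{\HS}^2\le\bar k^2/N,\qquad
\E\|\Delta\|^2\le c_N\bar k,\qquad
\Tr V\le2c_N\bar k.
\]
By Cauchy--Schwarz and Lemma~\ref{lm:proj}, replacing $\hat\Pi$ with $\Pi$ in Lemma~\ref{lm:exact} changes either statistic by at most
\begin{equation}
\label{eq:exchange}
\frac2\gamma\,\|T_N-T\|_{\HS}\,\bigl(\|\Delta\|^2+\Tr V\bigr)=O_p(N^{-1/2}).
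\end{equation}
After the replacement, only the bounded i.i.d.\ vectors $e(z_\alpha)\in\mathbb{R}^d$ enter. Indeed, $\langle\Pi,\Delta\otimes\Delta\rangle_{\HS}=\|G_N\|^2$ with $G_N=\sqrt N(\bar e_X-\bar e_Y)$. The two samples are independent and $1/p+1/(1-p)=1/(p(1-p))$, so the central limit theorem gives $G_N\xrightarrow{d}G$. By consistency of sample variances,
\[
\langle\Pi,V\rangle_{\HS}=\sum_{i=1}^d\Bigl(\frac Nn\langle e_i,S_Xe_i\rangle+\frac Nm\langle e_i,S_Ye_i\rangle\Bigr)\xrightarrow{p}\Tr\Gamma_d.
\]
Slutsky's theorem now gives $D_N^d\xrightarrow{d}\|G\|^2$ and $\tilde D_N^d\xrightarrow{d}\|G\|^2-\Tr\Gamma_d$. In an orthonormal eigenbasis of $\Gamma_d$, the coordinates of $G$ are independent with variances $\sigma_i/(p(1-p))$. These are the stated limits.

\textbf{Proof of (2).} Obtain $\tilde e_1,\dots,\tilde e_d$ by applying Gram--Schmidt to $\hat\Pi e_1,\dots,\hat\Pi e_d$; if these are linearly dependent, set $\tilde e_i=\hat e_i$. The result is an orthonormal basis of the range of $\hat\Pi$, which defines $O_N$. Gram--Schmidt is defined and continuous near $(e_1,\dots,e_d)$ and fixes that tuple. Since $\hat\Pi e_i\xrightarrow{p}e_i$, we get $\tilde e_i\xrightarrow{p}e_i$. As $\|\Delta\|=O_p(1)$, it follows that $(\langle\Delta,\tilde e_i\rangle)_{i\le d}=G_N+o_p(1)$. \qed

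\section{Other Proofs}
\label{app:other}

\subsection{Proof of Corollary~\ref{co:boot}}

For fixed $P$ and $Q$ we have $\|\E T_N-T\|_{\HS}\le2\bar k|\hat p-p|$, so \eqref{eq:var} gives
\begin{equation}
\label{eq:rate}
\|T_N-T\|_{\HS}=O_p(N^{-1/2}+|\hat p-p|).
\end{equation}
Likewise, $\hat\mu=N^{-1}\sum_\alpha\Phi(z_\alpha)\xrightarrow{p}\mu=\int\Phi\,d\rho$. By Lemma~\ref{lm:proj}, the Gram--Schmidt construction above still gives $\tilde e_i\xrightarrow{p}e_i$. Therefore
\[
(O_N^\top\hat\Sigma_dO_N)_{ij}
=\frac N{N-1}\langle\tilde e_i,(T_N-\hat\mu\otimes\hat\mu)\tilde e_j\rangle
\xrightarrow{p}\langle e_i,(T-\mu\otimes\mu)e_j\rangle=(\Sigma_d)_{ij}.
\]
Now $\|W\|=\|O_N^\top W\|$, and the conditional covariance of $O_N^\top W$ tends to $\Gamma_d$ in probability. A centered Gaussian law is weakly continuous in its covariance, and weak convergence to a continuous distribution function is uniform. Since $\|G\|^2$ has a continuous law when $\sigma_1>0$, the claim follows. \qed

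\subsection{Proof of Theorem~\ref{th:fixed}}

Let $\hat g=\hat\mu_P-\hat\mu_Q$, $M=T_N-T$ and $B=\hat\Pi-\Pi$. By \eqref{eq:var}, \eqref{eq:rate} and Lemma~\ref{lm:proj}, each of $\hat g-g$, $M$ and $B$ has norm $O_p(N^{-1/2})$. Since $\Tr V$ is bounded, Lemma~\ref{lm:exact} gives
\[
\tilde D_N^d/N=\|\Pi g\|^2+2\langle\Pi g,\hat g-g\rangle+\langle g,Bg\rangle+O_p(N^{-1}).
\]
Split $g$ as $\Pi g+(I-\Pi)g$. By \eqref{eq:sign}, $\langle g,Bg\rangle=2\langle\Pi g,B(I-\Pi)g\rangle+O_p(N^{-1})$. Because $T$ commutes with $\Pi$ and $T_N$ with $\hat\Pi$, we have $TB-BT=\hat\Pi M-M\hat\Pi$. Thus, for $i\le d$,
\[
\langle e_i,B(I-\Pi)g\rangle=\langle e_i,(TB-BT)h_i\rangle
=\langle e_i,(\hat\Pi M-M\hat\Pi)h_i\rangle=\langle e_i,Mh_i\rangle+O_p(N^{-1}),
\]
where the last step uses $\hat\Pi e_i=e_i+Be_i$ and $\hat\Pi h_i=Bh_i$. Moreover,
\[
\sum_{i\le d}\langle g,e_i\rangle\langle e_i,Mh_i\rangle
=\frac1N\sum_\alpha b(z_\alpha)-\int b\,d\rho
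=p(\bar b_X-\E_Pb)+(1-p)(\bar b_Y-\E_Qb)+o(N^{-1/2}).
\]
Collecting terms,
\[
\frac{\tilde D_N^d}{N}-\|\Pi g\|^2
=\frac1n\sum_\alpha\bigl(\xi_P(x_\alpha)-\E_P\xi_P\bigr)
+\frac1m\sum_\beta\bigl(\xi_Q(y_\beta)-\E_Q\xi_Q\bigr)+o_p(N^{-1/2}).
\]
The central limit theorem for these two independent averages completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:local}}

Here $\|\E T_N-T\|_{\HS}\le\bar k\|a\|_\infty/\sqrt N$, and $\E\Delta=\int\Phi\,a\,dQ$ does not depend on $N$. Together with \eqref{eq:var}, this shows that \eqref{eq:exchange} remains valid. The vectors $e(x_\alpha)$ are uniformly bounded, their covariance tends to $\Sigma_d$, and $\E G_N=\theta$. The Lindeberg--Feller theorem in $\mathbb{R}^d$ therefore gives $G_N\xrightarrow{d}G+\theta$. Applying \eqref{eq:var} to the averages of $e_i$ and $e_i^2$ gives $\langle\Pi,V\rangle_{\HS}\xrightarrow{p}\Tr\Gamma_d$. The claim follows from Slutsky's theorem. \qed

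\section{Comparison with the Original Proof}
\label{app:comparison}

Both proofs use the consistency of the leading eigenspace and a Gaussian limit. CLS convert that consistency into a statement about individual rotated eigenfunctions, and then treat the quadratic term and the diagonal correction in turn. We keep the projection intact and treat both terms in \eqref{eq:exchange}. The table lists the steps on which their Theorem~4 depends and what becomes of each.

\begin{center}
\small
\begin{tabular}{@{}p{0.54\textwidth}p{0.40\textwidth}@{}}
\toprule
Step in CLS & In the proof of Theorem~\ref{th:null}(1) \\
\midrule
Exponential tail bound for spectral projections (their Lemma~3, stated without proof; see \citealp{rosasco})
& Replaced by Lemma~\ref{lm:proj}, proved above, and the variance bound \eqref{eq:var} \\
Hilbert space central limit theorem (their Theorem~1)
& Replaced by the theorem in $\mathbb{R}^d$ \\
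Alignment by principal angles (their Appendix~E.3)
& Not needed \\
Residuals of individual components (their Lemma~4)
& Not needed \\
Invariance under double centering and approximate bias formula (their Lemma~7 and Remark~6)
& Replaced by the exact identity of Lemma~\ref{lm:exact} \\
Convergence of block traces built from estimated eigenfunctions (their Appendix~E.4)
& Reduced by \eqref{eq:exchange} to sample variances of fixed functions \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
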